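# A sharp test-error threshold for sensor-driven path-following by unicycles on nearly straight paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurate a learned map of sensor measurements must be for a unicycle robot to stay in a corridor around an unknown, nearly straight path. All that is known about the map is a bound on its mean test loss over each stretch of the corridor, so its errors may lie anywhere. For any bounded, almost everywhere continuous test and any minimum turning radius, we give a formula for a critical error. Below it, a randomized controller that sums one scalar score keeps the robot in the corridor forever, with any prescribed probability less than one. This guarantee assumes exact kinematics, small initial deviations, and a small curvature that decays like the inverse squared logarithm of the distance. Above it, every controller fails with probability one in some environment with a straight path and an arbitrarily small initial heading error. For the monotonic labels $\operatorname{sign}(-\theta-d)$, tested uniformly on a square of headings $\theta$ and offsets $d$, the critical accuracy tends to 87.5% as the turning radius tends to zero. No binary labeling that is monotonic in the offset has a critical error above 25%.

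## I. Introduction

A robot that follows a hallway or a trail must stay close enough to its center to avoid collisions. Classical controllers achieve this by feeding back the offset and heading relative to the path [2]. When these are hard to measure, one can train a classifier on images and steer by its output [3]. The classifier usually comes with a single number, its error on test data. It is natural to ask how small that number must be.

Existing guarantees ask for more information. They use a model of the sensor [4], error bounds that hold throughout a region [5], [6], or a probabilistic abstraction in which outputs are drawn afresh from a confusion matrix [7]. Dean and Recht [8] explain why a mean error seems inadequate: an error at a single state can destabilize the loop. In imitation learning, small errors can compound exponentially. The remedies in [9], [10], which include injecting noise, rely on stability or smoothness assumptions.

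Limits that apply to all controllers are also known. Majumdar, Mei and Pacelli [11] bound the reward achievable with a given stochastic sensor. Karaman and Frazzoli [12] find a critical speed for flight among random obstacles. Neither result concerns the test error of a learned map.

Our starting point is the work of Clark, Hariprasad and Poonawala [1], which removes the need for a sensor model. They steer by a scalar score that vanishes on the path and decreases with both heading $\theta$ and offset $d$. They prove local asymptotic stability on straight paths when the ratio $\beta/\gamma$ of forward speed to turning gain is small. Their score comes from a classifier trained on the labels $\operatorname{sign}(-\theta-d)$. These labels are monotonic by design, but the learned score meets the conditions only approximately and only in part of the sampled region. Their simulated robot also crashes at the larger values of $\beta/\gamma$.

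We therefore ask which combinations of test error and turning radius permit path-following when nothing else is known about the learned map.

*Contributions.* We answer this question for nearly straight paths, exact kinematics and small initial deviations. Theorem 1 gives a critical error $\epsilon^*$ for any loss and test density that satisfy Assumption 1. Below $\epsilon^*$, a controller based on one scalar score stays in the corridor with high probability. Above it, no controller can guarantee a positive probability of doing so, whatever its memory or computing power. For linear decision boundaries and uniform testing, the formula gives an explicit accuracy requirement and an explicit speed limit, and a majority vote is optimal. We know of no earlier exact threshold of this kind.

Several ingredients are classical. Averaging over a perturbation underlies dither [13] and randomized smoothing [14]. Comparing two hypotheses is Le Cam's method [15], maximizing over pairs recalls [16], and our clipped score resembles Huber's robust test [17]. The new point is that a two-path bound is exact for this feedback problem, once it is restricted to the poses that the robot can safely visit.

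## II. Path-Following Problem

The path is a plane curve with arc length $s\in\mathbb R$ and continuous curvature $\rho(s)$. In Frenet–Serret coordinates [2], a unicycle with forward speed $v$ and angular velocity $\omega$ obeys

$$\dot s=\frac{v\cos\theta}{1-\rho d},\qquad \dot d=v\sin\theta,\qquad \dot\theta=\omega-\rho\dot s .$$

The corridor is $|d|\le R$, and we assume $R|\rho|\le1/2$. The inputs satisfy

$$0\le v\le\beta,\qquad |\omega|\le v/r,$$

where $r>0$ is the minimum turning radius. A robot with constant speed $\beta$ and $|\omega|\le\gamma$ has $r=\beta/\gamma$.

The robot starts at $s=0$. It executes its inputs exactly, but knows neither the path nor its initial state. A run **succeeds** if $|d(t)|\le R$ for all $t$ and $s(t)\to\infty$.

## III. Sensor-driven Path-Following Control

### A. Output Fields and Test Error

A learned map sends each measurement to an output in a compact metric space $O$. The output may be a class, a clipped score, a state estimate or a steering command. Composing this map with the unknown sensor map gives the **output field** $g(s,\xi)\in O$, where $\xi=(\theta,d)$. This is the state-based score function of [1], except that it may vary with $s$ and need only be Borel measurable. An **environment** consists of a path, a field and an initial state.

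A test consists of a probability density $\mu$ on $X=\{|\theta|<\pi/2,\ |d|<R\}$ and a loss $\mathcal L(o,\xi)$. Put $c=\mu\mathcal L$ on $X$ and $c=0$ elsewhere.

**Assumption 1.** The function $c$ is Borel, is continuous in $o$, and satisfies $0\le c\le M$. At almost every $\xi$ it is continuous in $\xi$, uniformly in $o$. There is a Borel labeling $\ell$, constant outside $X$, with $c(\ell(\xi),\xi)=0$.

Let $\operatorname{osc}_\eta(\xi)$ be the supremum of $|c(o,\xi')-c(o,\xi'')|$ over all $o$ and all $\xi',\xi''$ at distance less than $\eta$ from $\xi$ in the maximum norm. This function is lower semicontinuous, and dominated convergence gives

$$\Omega(\eta):=\int\operatorname{osc}_\eta(\xi)\,\mathrm d\xi\to0\quad\text{as }\eta\to0 .$$

**Definition 1.** The test error at $s$ is $e(s)=\int c(g(s,\xi),\xi)\,\mathrm d\xi$. Given a block length $W>0$, the field is **$\epsilon$-accurate** if the mean of $e$ over each block $[iW,(i+1)W]$, $i=0,1,\dots$, is at most $\epsilon$.

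On finitely many blocks, this condition can be checked by ordinary validation with labeled images.

**Definition 2.** A **controller** is a causal rule that produces admissible inputs from a random seed and the observed outputs. The seed is independent of the environment, and success is assumed to be a measurable event.

Causality has its usual meaning. Fix the seed, and express poses relative to the starting pose. If two fields agree at all poses visited before time $T$ under the first, then the two runs coincide up to $T$.

### B. The Critical Error

Consider two parallel straight paths at distance $2D$. A robot that cannot tell them apart must stay in both corridors. Let $z$ be its offset from their midline. Lemma 5 will confine it to the closure of

$$A_D=\{(\theta,z):|\theta|<\pi/2,\ |z|+r(1-\cos\theta)<R-D\},$$

apart from backward headings, which are not tested. The two paths assign the costs $c_\pm(o,\theta,z)=c(o,\theta,z\pm D)$ to an output. For $p\in[0,1]$, put

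$$m_p(\xi)=\min_{o\in O}\big[p\,c_+(o,\xi)+(1-p)\,c_-(o,\xi)\big].$$

**Definition 3.** The **critical error** is

$$\epsilon^*=\sup_{D\ge0}J(D),\qquad J(D)=\sup_{0\le p\le1}\int_{A_D}m_p(\xi)\,\mathrm d\xi. \tag{1}$$

We will see that $J(D)$ is the least error at which one field can fit both paths on $A_D$. Two slowly diverging paths pass through every separation, so a misleading field must afford the largest $J(D)$. A controller needs to defend only one separation.

### C. The Score Function

Fix a design level $0\le\bar\epsilon<\epsilon^*$. By monotone convergence, there are $D$, $p$ and $\zeta>0$ such that $w=R-D-\zeta>0$ and

$$B:=\int_Qm_p>\bar\epsilon,\qquad Q=\{|\theta|\le\pi/2-\zeta,\ |z|+r(1-\cos\theta)\le w\}.$$

Since $B>0$, we have $D>0$ and $0<p<1$. Define the score

$$S(o,\xi)=\min\{p\,c_+(o,\xi),\,m_p(\xi)\}-p\,m_p(\xi).$$

It takes values in $[-pM,(1-p)M]$. Because $pc_+\ge m_p-(1-p)c_-$, it satisfies

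$$(1-p)(m_p-c_-)\le S\le p\,(c_+-m_p). \tag{2}$$

### D. Kinematic Control Law

The robot drives at $v=\beta$ in epochs $k=0,1,\dots$. Epoch $k$ has $N_k$ cells of length $h$, and total length $\Lambda_k=N_kh$. Let $(x,z,\vartheta)$ denote forward position, lateral position and heading, relative to the robot's pose at the start of the epoch. The law uses further constants $a$, $b$ and $\lambda$, chosen below.

1. In cell $i$, draw $x_i$ uniformly from the cell with length $2a$ removed at each end. Independently draw $\xi_i=(\vartheta_i,z_i)$ uniformly from $Q$.
2. Leave the $x$-axis, pass through the pose $(x_i,z_i,\vartheta_i)$, record the output $o_i$, and return to the axis.
3. After the last cell's excursion, compute the vote $u_k=\operatorname{sign}\sum_iS(o_i,\xi_i)$, with $\operatorname{sign}0=1$.
4. End the epoch at the pose $(x,z,\vartheta)=(\Lambda_k,\ bu_k,\ \lambda bu_k/\Lambda_k)$.

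All of these poses are relative to the robot's own motion, so no state estimate is needed.

We choose the constants in order. Put $\Delta=(B-\bar\epsilon)/3$. Choose $b>0$ with $4b\le\min(\zeta,w)$ and $\Omega(4b)\le\Delta$, and put $\lambda=b/(6R)$.

Next choose $a$ so that the maneuvers are feasible. From a pose in $Q$, arcs of radius $r$ traced forward and backward bring the heading to zero within longitudinal distance $r$. They end at $z\pm r(1-\cos\vartheta)\in[-w,w]$. Half a cosine wave of length $a-r$ joins each end to the axis, so an excursion occupies $|x-x_i|\le a$. The last stretch of length $a$ is left for Step 4, for which we use the cubic with the required end values and slopes. That cubic has $|z|\le2b$. For large $a$, the cosine waves and the cubic have arbitrarily small slope and curvature. The whole epoch then has curvature at most $1/r$, and

$$|z|\le w,\qquad|\vartheta|\le\pi/2-\zeta. \tag{3}$$

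Choose $h>4a$ with $\bar\epsilon h/(h-4a)\le\bar\epsilon+\Delta/2$. Finally, take a sufficiently large integer $K$, and integers $N_k$ with

$$K\le N_k\le N_{k+1}\le(1+1/K)N_k. \tag{4}$$

Constants in $O(\cdot)$ depend only on quantities chosen before $K$.

## IV. Closed-Loop Analysis

We first interpret $J$. We then show that the control law renders a set invariant with high probability, and construct environments that defeat every controller above $\epsilon^*$.

### A. Fitting Two Paths

For a Borel map $G:A_D\to O$, write $E_\pm(G)=\int_{A_D}c_\pm(G(\xi),\xi)\,\mathrm d\xi$.

**Lemma 1.** $J(D)=\inf_G\max\{E_+(G),E_-(G)\}$.

*Proof.* Call the infimum $J'$. Since $\int_{A_D}m_p\le pE_++(1-p)E_-$ for every $G$, we have $J\le J'$.

Lyapunov's theorem states that a finite nonatomic $\mathbb R^2$-valued measure has convex range [18]. Given two maps $G,G'$, apply it to the measure whose two densities are $c_\pm(G(\xi),\xi)-c_\pm(G'(\xi),\xi)$. Using $G$ on a suitable set and $G'$ elsewhere then realizes any convex combination of their error pairs. Hence the set of pairs $(E_+,E_-)$ is convex.

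This set misses the open quadrant $(-\infty,J')^2$. Separation gives $p\in[0,1]$ with $pE_++(1-p)E_-\ge J'$ for all $G$. Let $G(\xi)$ be the first element of a fixed dense sequence in $O$ that comes within $\eta$ of the minimum defining $m_p(\xi)$. Then $\int_{A_D}m_p+\eta|A_D|\ge J'$. Let $\eta\to0$. ∎

### B. Below the Critical Error

Let $(s_k,\theta_k,d_k)$ be the state at the start of epoch $k$, and put $\psi_k=\Lambda_k\theta_k$. Throughout this subsection, we assume that for every $k$,

$$|\rho(s)|\le\frac1{K\Lambda_k^2}\quad\text{whenever }|s|\ge k, \tag{5}$$

$$\int_s^{s+\Lambda_k}e\le\bar\epsilon\Lambda_k\quad\text{whenever }0\le s\le2\sum_{i<k}\Lambda_i. \tag{6}$$

Call epoch $k$ **regular** if $\frac12\sum_{i<k}\Lambda_i\le s_k\le2\sum_{i<k}\Lambda_i$ and

$$|d_k|\le D+2b,\qquad|\psi_k-\lambda d_k|\le2\lambda R. \tag{7}$$

In a regular epoch, $|d_k|\le R$ and $|\psi_k|\le3\lambda R=b/2$.

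**Lemma 2.** In a regular epoch, the pose $(x,z,\vartheta)$ with $0\le x\le\Lambda_k$ and $|z|\le R$ has path coordinates

$$\begin{aligned}s&=s_k+x+O(1/K),\\ d&=d_k+x\theta_k+z+O(1/K),\\ \theta&=\vartheta+\theta_k+O\big(1/(K\Lambda_k)\big).\end{aligned}$$

The change of coordinates is injective, with Jacobian $1+O(1/K)$.

*Proof.* Place the origin at the path point $s_k$, with the first axis tangent to the path. Let $\chi(t)$ be the tangent angle at $s_k+t$. For large $K$, regularity gives $s_k-R\ge k$ when $k\ge1$. Thus (5) gives $|\chi(t)|\le2/(K\Lambda_k)$ for $-R\le t\le2\Lambda_k$, including when $k=0$.

For such $t$ and $|d|\le3R$, the point with path coordinates $(s_k+t,d)$ is

$$\Big(\int_0^t\cos\chi-d\sin\chi(t),\ \int_0^t\sin\chi+d\cos\chi(t)\Big)=(t,d)+O(1/K).$$

The derivative of this map is also within $O(1/K)$ of the identity, and its determinant is $1-\rho d$. The map is therefore injective on this rectangle, and its image contains all points of the rectangle outside an $O(1/K)$ neighborhood of the boundary.

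Since $|\theta_k|\le b/(2\Lambda_k)$, the point with epoch coordinates $(x,z)$ is

$$(x\cos\theta_k-z\sin\theta_k,\ d_k+x\sin\theta_k+z\cos\theta_k)=(x,\ d_k+x\theta_k+z)+O(1/K).$$

It lies in that image. Comparing the two expressions gives $s$ and $d$, and $\theta=\vartheta+\theta_k-\chi(t)$. ∎

Next, we show that the vote points inward near the boundary of (7).

**Lemma 3.** Put $\kappa=2\big(\min(p,1-p)\,\Delta/(M|Q|)\big)^2$. Suppose that epoch $k$ is regular and $|d_k|\ge D$. Conditionally on the past, $u_k=-\operatorname{sign}d_k$ with probability at least $1-e^{-\kappa N_k}$.

*Proof.* Suppose $d_k\in[D,D+2b]$, and let $\hat\xi_i$ be the true state at which $o_i$ is recorded. By Lemma 2, $\hat\xi_i$ is at distance less than $4b$ from $\xi_i+(0,D)$. Hence

$$c_+(o_i,\xi_i)\le c(o_i,\hat\xi_i)+\operatorname{osc}_{4b}\big(\xi_i+(0,D)\big).$$

The recording poses are uniform on disjoint sets, each of volume $(h-4a)|Q|$. All these sets lie over $[s_k,s_k+\Lambda_k]$. Changing coordinates and using (6), we obtain for large $K$

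$$\frac{|Q|}{N_k}\sum_i\mathbb E\,c_+(o_i,\xi_i)\le\big(1+O(1/K)\big)\frac{\bar\epsilon h}{h-4a}+\Omega(4b)\le\bar\epsilon+2\Delta=B-\Delta .$$

Also $|Q|\,\mathbb E\,m_p(\xi_i)=B$. By (2), the sum of the scores has mean at most $-pN_k\Delta/|Q|$.

The field is fixed, so the scores are independent given the past. Hoeffding's inequality [19] states that a sum of $N$ independent variables, each in an interval of length $M$, exceeds its mean by $Nt$ or more with probability at most $e^{-2Nt^2/M^2}$. This proves the claim for $d_k\ge D$.

If $d_k\le-D$, the same estimate holds for $c_-$. The left inequality in (2) makes the mean at least $(1-p)N_k\Delta/|Q|$, and we apply Hoeffding's inequality to the negated scores. ∎

**Lemma 4.** Suppose (4)–(6) hold and epoch $0$ is regular. With probability at least $1-\sum_ke^{-\kappa N_k}$, the run succeeds and $\dot s>0$ throughout.

*Proof.* During a regular epoch, (3) and Lemma 2 give

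$$|d|\le D+2b+b/2+w+O(1/K)<R,\qquad|\theta|<\pi/2 .$$

At the end of the epoch, Lemma 2 and (4) give $s_{k+1}=s_k+\Lambda_k+O(1/K)$ and

$$d_{k+1}=d_k+\psi_k+bu_k+O(1/K),\qquad\psi_{k+1}=\psi_k+\lambda bu_k+O(1/K).$$

The bounds on $s_{k+1}$ required for regularity follow. For large $K$, we also have $|d_{k+1}-d_k-bu_k|\le b$. If $|d_k|<D$, then $|d_{k+1}|\le D+2b$ for either vote. If $|d_k|\ge D$, the same bound holds when the vote points inward.

The vote cancels from the evolution of $\phi_k=\psi_k-\lambda d_k$:

$$\phi_{k+1}=(1-\lambda)\phi_k-\lambda^2d_k+O(1/K).$$

Consequently $|\phi_{k+1}|\le2\lambda R-\lambda^2R+O(1/K)\le2\lambda R$ for large $K$.

A regular epoch is therefore followed by another one, unless the exceptional event of Lemma 3 occurs. A union bound over the first such event completes the proof. ∎

### C. Above the Critical Error

**Lemma 5.** On a straight path, suppose $|d|\le R$ while the robot travels a distance $\pi r/2$ before and after time $T$. Then $|d|+r(1-|\cos\theta|)\le R$ at time $T$.

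*Proof.* Let $\varphi\in[0,\pi/2]$ satisfy $\cos\varphi=|\cos\theta(T)|$. At travel distance $t\le r\varphi$ from time $T$, in either direction, $\sin\theta$ has not changed sign and $|\sin\theta|\ge\sin(\varphi-t/r)$. Integration shows that $d$ rises by at least $r(1-\cos\varphi)$ in one time direction and falls by at least as much in the other. ∎

**Lemma 6.** Let $\epsilon>\epsilon^*$ and $\alpha_0>0$. There is an uncountable family of environments, each with a straight path, an $\epsilon$-accurate field, and an initial state with $d=0$ and $|\theta|\le\alpha_0$, that has the following property. For every controller and every seed, the run succeeds in at most one of them.

*Proof.* Use Cartesian coordinates $(x,y,\vartheta)$ attached to the starting pose, and put $L_0=2R+2r$. Choose $\eta\in(0,R)$ with $\epsilon^*+\eta+\Omega(3\eta)<\epsilon$. Then choose $0<\tau\le\min(1,\alpha_0)/2$ so that

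$$2\tau(L_0+R+r+1)<\eta,\qquad(1+4\tau R/W)\big(\epsilon^*+\eta+\Omega(3\eta)\big)\le\epsilon. \tag{8}$$

<u>Paths.</u> For each sign sequence $\sigma\in\{\pm1\}^{\mathbb N}$, take the line $y=\alpha x$ with $\alpha=\sum_{j\ge1}\sigma_j\tau^j$. Note that $|\alpha|\le2\tau\le\alpha_0$.

Put $L_j=L_0\tau^{-j}$, and call the region $L_{j-1}<x\le L_j$ stage $j$. In that stage, define

$$z=y-x\sum_{i<j}\sigma_i\tau^i,\qquad D(x)=\tau^jx .$$

The true state is $\theta=\vartheta-\arctan\alpha$ and $d=(y-\alpha x)/\sqrt{1+\alpha^2}$. Signs after the $j$th contribute at most $2\tau L_0$ to $\alpha x$. Hence, within the corridor and on the closure of stage $j$,

$$|\theta-\vartheta|\le2\tau,\qquad|d-z+\sigma_jD(x)|\le2\tau(L_0+R). \tag{9}$$

<u>Fields.</u> Round $D(x)$ down to $\hat D=\eta\max\{0,\lfloor D(x)/\eta\rfloor-1\}$. Then $0\le D(x)-\hat D<2\eta$, and $D(x)-\hat D\ge\eta$ whenever $\hat D>0$.

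For each of the finitely many values of $\hat D$, Lemma 1 supplies a map $G_{\hat D}$ with $E_\pm\le\epsilon^*+\eta$. In stage $j$, set

$$g_\sigma=\begin{cases}G_{\hat D}(\vartheta,z),&(\vartheta,z)\in A_{\hat D},\\ \ell(\vartheta,z-\sigma_j\hat D),&\text{otherwise.}\end{cases}$$

For $x\le L_0$, set $g_\sigma=\ell(\vartheta,y)$.

<u>Accuracy.</u> Define the nominal state $\xi^0=(\vartheta,z-\sigma_j\hat D)$ in stage $j$, and $\xi^0=(\vartheta,y)$ for $x\le L_0$. By construction, for every $x$,

$$\int c(g_\sigma,\xi^0)\,\mathrm dy\,\mathrm d\vartheta\le\epsilon^*+\eta .$$

In the part of the corridor with $s\ge0$, the true state is at distance less than $3\eta$ from $\xi^0$. This follows from (8) and (9) in each stage, and from $|\alpha x|\le2\tau L_0$ before the first stage. The true cost is therefore at most $c(g_\sigma,\xi^0)+\operatorname{osc}_{3\eta}(\xi^0)$.

A block of the corridor has $x$-extent at most $W+4\tau R$, and rigid motions preserve volume. Integrating and using (8) shows that $g_\sigma$ is $\epsilon$-accurate.

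<u>At most one success.</u> Suppose the same seed succeeds for $\sigma$ and $\sigma'$, which first differ at index $j$. They share the functions $z$ and $D(x)$ of stage $j$. For $x\le L_j$, their fields can differ only in stage $j$, at poses with $\hat D>0$, $|\vartheta|<\pi/2$ and $(\vartheta,z)\notin A_{\hat D}$. All these poses lie in the closed set

$$Z=\{L_{j-1}\le x\le L_j,\ \ |z|+D(x)+r(1-|\cos\vartheta|)\ge R+\eta\}.$$

Since $D(L_j)=L_0$, the set $Z$ contains every pose with $x=L_j$. The run for $\sigma$ thus reaches $Z$ for the first time at some finite time $T$. The fields agree along that run before $T$, so the two runs coincide up to $T$.

One of the two sequences has $\sigma_jz(T)\le0$. For that sequence, (8) and (9) give at time $T$

$$|d|+r(1-|\cos\theta|)\ge R+\eta-2\tau(L_0+R+r)>R .$$

The robot has already traveled at least $L_0>\pi r/2$, and a successful run travels infinitely far. This contradicts Lemma 5. ∎

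### D. Main Result

**Theorem 1.** Let $R,r,W>0$, let Assumption 1 hold, and define $\epsilon^*$ by (1).

(a) Suppose $0\le\epsilon<\epsilon^*$. There is a constant $C$ such that, for every $\delta\in(0,1/2]$, the law of Section III-D can be tuned to succeed with probability at least $1-\delta$ in every environment with an $\epsilon$-accurate field and

$$|\rho(s)|\le\frac1{C\log^2((2+|s|)/\delta)},\qquad|d_0|\le\frac1C,\qquad|\theta_0|\le\frac1{C\log(1/\delta)} .$$

The robot moves at constant speed, and $\dot s>0$ on the same event.

(b) Suppose $\epsilon>\epsilon^*$. For every controller and every $\alpha_0>0$, there is an environment with a straight path, an $\epsilon$-accurate field, $d_0=0$ and $|\theta_0|\le\alpha_0$, in which the probability of success is zero.

*Proof.* For (a), choose $\bar\epsilon\in(\epsilon,\epsilon^*)$. Accuracy gives $\int_s^{s+\Lambda}e\le\epsilon(\Lambda+2W)$ for $s\ge0$, so (6) holds for large $K$. Require also $K\ge\max(3,2/\kappa)$, and put

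$$N_k=\lceil K\log((k+K)/\delta)\rceil .$$

Then $N_k\ge K$ and $N_k\le N_{k+1}\le N_k+1$, which gives (4).

We have $\Lambda_k\le C_1\log((k+2)/\delta)$ with $C_1$ independent of $k$ and $\delta$. Thus (5) holds if $C\ge KC_1^2$. Also $|\psi_0|\le2C_1/C$, so epoch $0$ is regular for large $C$. By Lemma 4, the probability of failure is at most $\sum_k\delta^2/(k+K)^2\le\delta$.

For (b), the success events of the environments in Lemma 6 are pairwise disjoint. At most countably many of them can have positive probability. ∎

On straight paths, the overall test error can replace the bound on each block.

**Corollary 1.** Let Assumption 1 hold and let the path be straight. Let the field be random and independent of the seed, with $t^{-1}\int_0^te\to\epsilon<\epsilon^*$ almost surely for a constant $\epsilon$. For every $\delta>0$, the law can be tuned to succeed with probability at least $1-\delta$ from a neighborhood of $\theta=d=0$. The tuning and neighborhood depend on $\delta$ and on the distribution of the field.

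The hypothesis holds, by the ergodic theorem, when $e$ is stationary and ergodic with mean $\epsilon$.

*Proof.* Choose $\bar\epsilon\in(\epsilon,\epsilon^*)$, $N_0\ge2K$ and $N_{k+1}=\lfloor(1+1/K)N_k\rfloor$. Then $N_{k+1}\ge(1+1/(2K))N_k$, so $\sum_{i<k}\Lambda_i\le2K\Lambda_k$. Almost surely, as $\Lambda\to\infty$,

$$\sup_{0\le t\le(4K+1)\Lambda}\Big|\int_0^te-\epsilon t\Big|=o(\Lambda).$$

For large $N_0$, condition (6) therefore holds for all $k$ with probability at least $1-\delta/2$, and $\sum_ke^{-\kappa N_k}\le\delta/2$. Apply Lemma 4 conditionally on the field. ∎

**Remark 1.** Randomization is necessary, for the reason identified in [8]. Run a deterministic controller on the correctly labeled $x$-axis. If it succeeds, tilt the path slightly, keep the old outputs along the robot's trajectory, and label correctly for the new path elsewhere. The trajectory has measure zero, so the test error is zero. The run is unchanged and leaves the new corridor.

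## V. Examples

### A. Linear Labels and the Speed Limit

Let $\mu$ be uniform on $|\theta|<\Theta$, $|d|<R$, with $\Theta\le\pi/2$. Use misclassification loss and the labels $\operatorname{sign}(-\theta-\nu d)$, where $\nu>0$. The labels of [1] have $\nu=1$.

The two paths disagree where $|z+\theta/\nu|<D$. On the tested part of this band in $A_D$, we have $m_p=\min(p,1-p)/(4R\Theta)$. Elsewhere in $A_D$, $m_p=0$. Thus $p=1/2$ is optimal. The score is then a positive multiple of the classifier's output on the band and zero off it, so **a majority vote attains the threshold**.

Put $w_\theta=R-D-r(1-\cos\theta)$. Intersecting the band with $|z|<w_\theta$ gives

$$\epsilon^*(r)=\frac1{4R\Theta}\max_{0\le D\le R}\int_0^\Theta\min\Big\{2D,\ 2w_\theta,\ D+w_\theta-\frac\theta\nu\Big\}_+\mathrm d\theta, \tag{10}$$

where the subscript denotes the positive part.

*Tight turns.* The threshold is nonincreasing in $r$. As $r\to0$, the third entry in (10) becomes $R-\theta/\nu$ for every $D$, and it is the smallest entry when $D=R/2$. Hence

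$$\epsilon^*(0^+)=\frac1{4R\Theta}\int_0^\Theta\Big(R-\frac\theta\nu\Big)_+\mathrm d\theta. \tag{11}$$

For $\nu=1$ and $\Theta=R$, this equals $1/8$. In the sense of Theorem 1, **any accuracy above 87.5% suffices for a robot that turns tightly enough, and no accuracy below 87.5% suffices for any turning radius**.

*Wide turns.* Substitute $\theta=t\sqrt{2R/r}$ and $D=qR$ in (10). The integrand vanishes for $t\ge\pi/2$, and as $r\to\infty$ it converges uniformly to $2R\min\{q,1-q-t^2\}_+$. The integral of this limit over $t\ge0$ is

$$\tfrac{4R}3\big[(1-q)^{3/2}-(1-2q)_+^{3/2}\big].$$

The bracket has maximum $1/\sqrt7$, at $q=3/7$. Therefore

$$\epsilon^*(r)\sim\frac1{3\Theta}\sqrt{\frac{2R}{7r}}\qquad(r\to\infty).$$

For a robot with constant speed $\beta$ and turning rate at most $\gamma$, the critical ratio at error rate $\epsilon\to0$ is consequently

$$\frac\beta\gamma\sim\frac{2R}{63\,\Theta^2\epsilon^2}.$$

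In this regime, halving the error quadruples the admissible speed.

### B. A Barrier for Monotonic Labels

Take any binary labeling that is nonincreasing in $d$, with misclassification loss and any test density satisfying Assumption 1. Let $\pi_+$ and $\pi_-$ be the class probabilities.

Wherever the two paths disagree, the label at $z+D$ is negative and the label at $z-D$ is positive. Hence

$$\int_{A_D}m_p\le\min\{p\,\pi_-,\,(1-p)\,\pi_+\}\le\pi_+\pi_-\le\tfrac14 .$$

An accuracy below 75% is thus never a sufficient certificate for such labels. The constant is sharp, since (11) tends to $1/4$ as $\nu\to\infty$.

### C. Regression and Sign Tests

Suppose the output estimates the offset, with $O=[-R,R]$, loss $(o-d)^2$, and the uniform density above. Then $m_p=4p(1-p)D^2\mu$ on $A_D$, and

$$\epsilon^*(0^+)=\max_DD^2(1-D/R)=4R^2/27 .$$

For tight turns, the critical root-mean-square error is about $0.385R$.

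Finally, a score satisfying the conditions of [1] is negative where $\theta,d>0$ and positive where $\theta,d<0$. Consider a test that penalizes only violations of these signs. The output $\operatorname{sign}(-\theta)$ has zero loss for all parallel paths, so $\epsilon^*=0$. No positive failure rate on this test is a sufficient certificate. The tolerance in (11) comes from the slope $\nu$ of the labels.

## VI. Discussion & Future Work

For nearly straight paths, the worst-case value of a test-error bound is determined by (1). Summing one scalar score achieves the same threshold as the best controller of any kind. The threshold depends on where the test is performed, because accuracy at poses that the robot cannot safely visit does not help it.

The result has limits. It guarantees containment in the corridor, not convergence to the path. It leaves the case $\epsilon=\epsilon^*$ open. The constants are not optimized, the admissible curvature may be very small, and the controller weaves across a substantial part of the corridor. Additional knowledge, such as a Lipschitz bound or independence of errors, may permit a larger error than $\epsilon^*$.

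Three extensions remain open. The first is the exact threshold under a fixed curvature bound on a path of fixed length, or under odometry noise. The second is the threshold for controllers with limited weaving. The third concerns paths in space, where candidate paths can separate in many directions and pairs of paths may no longer determine the answer.
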